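# Time-Indexed Single-Machine Scheduling: Lower Bounds for Cuts with Larger Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Akker, Hurkens, and Savelsbergh [1995] separate the integral facet inducing inequalities with right-hand side 1 and 2 of the time-indexed polytope of partial schedules by enumerations of degree 2 and 6. We determine how this degree must grow with the right-hand side. Under the Exponential Time Hypothesis, for every sufficiently large fixed $k$, exact separation for right-hand side at most $k$ is impossible in time $O(N^{2^k/k^{34}})$, where $N$ is the input length. This holds even for points that satisfy all valid integral inequalities with smaller right-hand side. Time $N^{O(k2^k)}$ suffices, so the base 2 is optimal. If $k$ is part of the input, then separation is NP-hard already for $k=O(\log N)$. We also give, without any complexity assumption, $n$-job instances of $1|r_j|\sum w_jC_j$ on which all valid integral inequalities of this polytope with right-hand side below $n/2$ leave a relative gap of at least $1/26-O(1/n)$.

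*Key words:* scheduling, separation, facets, Exponential Time Hypothesis, integrality gap.

## 1 Introduction

A time-indexed formulation of a scheduling problem has a binary variable for every job and every possible start time. Its linear relaxation is strong, and cutting planes make it stronger. For a single machine, such cuts were studied by Sousa and Wolsey [1992] and, for jobs of equal length, by Crama and Spieksma [1996]. Van den Akker, Van Hoesel, and Savelsbergh [1999] characterized the facets of the polytope of partial schedules that have integral coefficients and right-hand side 1 or 2. Waterer, Johnson, Nobili, and Savelsbergh [2002] identified these as clique inequalities and lifted 5-hole inequalities.

Van den Akker, Hurkens, and Savelsbergh [1995] based a branch-and-cut algorithm on the two classes. For a point with $f$ fractional components, their first separation algorithm checks at most $f^2$ inequalities. If none is violated, their second algorithm checks on the order of $f^6$. On their test instances of $1|r_j|\sum w_jC_j$, the remaining gap was below 0.6 percent. This suggests continuing with right-hand sides $3,4,\dots$, and raises two questions. What does exact separation cost, and how much of the gap is it certain to close?

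Our main result answers the first question for large right-hand sides $k$. Under the Exponential Time Hypothesis, the best possible *degree* of a polynomial separation algorithm is $2^{k\pm O(\log k)}$. The lower bound applies to every algorithm, whether or not it enumerates inequalities. For the second question, we show that a gap approaching 3.8 percent can survive all cuts with right-hand side below half the number of jobs.

Separation is known to be NP-hard for several families with unbounded right-hand side; see Del Pia, Linderoth, and Zhu [2021] for knapsack inequalities and Finet and Drouin-Touchette [2026] for comb inequalities. Coniglio and Gualandi [2022] study computationally the separation of stable set inequalities with small right-hand side. We know of no earlier lower bound on the cost of separation for fixed right-hand side in the scheduling polytope. A running time bound of the same shape as ours was proved by Fomin, Golovach, Lokshtanov, Saurabh, and Zehavi [2019] for coloring graphs of bounded clique-width. As to the gap, Goemans, Queyranne, Schulz, Skutella, and Wang [2002] showed that the optimum of $1|r_j|\sum w_jC_j$ is at most 1.6853 times the LP bound. Their examples with ratio $e/(e-1)$ concern a weaker, preemptive relaxation without cuts.

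Section 2 gives the formulation and states the results. Section 3 deals with separation, and Section 4 with the quality of the bounds. Section 5 discusses what the results leave open.

## 2 The time-indexed formulation and its cuts

Jobs $1,\dots,n$ with positive integral processing times $p_j$ must be processed without interruption on one machine within $[0,T]$. Period $t$ is the interval $[t-1,t]$. For $1\le t\le T-p_j+1$, the variable $x_{jt}$ indicates that job $j$ starts in period $t$. The linear relaxation consists of $x\ge0$ and

$$\sum_t x_{jt}=1\qquad(j=1,\dots,n),\tag{1}$$

$$\sum_j\ \sum_{s=t-p_j+1}^{t}x_{js}\le1\qquad(t=1,\dots,T).\tag{2}$$

We call an index $(j,t)$ a *placement* and associate with it the interval $[t-1,t-1+p_j]$. A *partial schedule* is a set of placements of distinct jobs, no two of which share a period. Let $P$ be the convex hull of the incidence vectors $\chi^Z$ of the partial schedules $Z$. This polytope is full-dimensional. We write $a(Z)=\sum_{z\in Z}a_z$ and call this the weight of $Z$.

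A *cut* is an inequality $ax\le b$ that is valid for $P$ and has integral $a$ and $b$. Every cut has $b\ge0$ and $a_z\le b$ for all $z$. Since subsets of partial schedules are partial schedules, replacing negative coefficients by zero gives a cut again. When we look for a cut violated by a nonnegative point, we may therefore assume $a\ge0$.

The separation problem is the following.

**SEP($k$).** Given processing times, a horizon, and a rational point $\tilde x\ge0$ satisfying (1) and (2), decide whether $\tilde x$ violates a facet inducing cut with right-hand side at most $k$.

All components of $\tilde x$ are listed in the input, whose length is denoted by $N$. We call an input *$k$-critical* if

- $\tilde x$ satisfies all cuts with right-hand side less than $k$, and
- $\tilde x$ either violates a facet inducing cut with right-hand side $k$, or satisfies all cuts with right-hand side less than $2k$.

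The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi [2001] states that, for some $\eta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$.

**Theorem 1** *Assume ETH. For every sufficiently large fixed $k$, no algorithm solves SEP($k$) in time $O(N^{2^k/k^{34}})$, even on $k$-critical inputs.*

Because the inputs are $k$-critical, it does not help to separate the smaller right-hand sides first. Nor does it help to admit cuts that are not facet inducing, or right-hand sides up to $2k-1$. The difficulty carries over to solving the strengthened relaxation.

**Corollary 1** *Assume ETH, and let $k$ be fixed and sufficiently large. Add all facet inducing cuts with right-hand side at most $k$ to the linear relaxation. No algorithm finds an optimal solution of this linear program, for arbitrary rational costs $c_{jt}$, in time $O(N^{2^k/k^{35}})$, where $N$ is the length of the instance including the costs.*

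**Theorem 2** *If $k$ is part of the input, then SEP($k$) is W[1]-hard with parameter $k$, and it is NP-hard for $k=O(\log N)$. Both statements hold for $k$-critical inputs.*

The next theorem is an application of a standard technique. We include it to show that the base 2 in Theorem 1 cannot be increased.

**Theorem 3** *For every fixed $k$, SEP($k$) can be solved in time $N^{O(k2^k)}$.*

The last theorem concerns $1|r_j|\sum w_jC_j$, where the variables that violate a release date are fixed at zero. Let $Z_{IP}$ be the optimal value, and let $Z_k$ be the value of the relaxation with all cuts of right-hand side at most $k$.

**Theorem 4** *For every $k\ge2$, there is an instance of $1|r_j|\sum w_jC_j$ with $2k+2$ jobs for which*

$$\frac{Z_{IP}-Z_k}{Z_{IP}}\ \ge\ \frac{k-1}{26k+3}.$$

## 3 Separation

To see the idea of the lower bound, consider short jobs of lengths 1, 2, and 4 and two long jobs, to be scheduled without idle time. If five units of short work precede the first long job, then these consist of the jobs of lengths 1 and 4. Hence five or seven units of short work can precede the second long job, but six cannot. In general, $m$ short jobs turn the start times of long jobs into subsets of $\{1,\dots,m\}$, and two start times are compatible when the subsets are nested.

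The short jobs add only $m$ to the right-hand side of a cut, but they let the cut check $2^m/m^{O(1)}$ separate constraints. We will build a point for which finding a violated cut amounts to satisfying all these constraints.

Section 3.1 describes the constraints, Section 3.2 the jobs, and Section 3.3 the point. Sections 3.4 and 3.5 derive the bounds on the running time.

### 3.1 Constraint problems and labelings

A *constraint problem* on a simple graph $H=(V,E)$ consists of a domain $\{1,\dots,D\}$ and, for each edge $e$, a nonempty set $R_e$ of allowed pairs of values for its two ends. A *solution* gives each vertex a value so that every edge receives an allowed pair. We use the following result of Marx [2010], in the form given by Curticapean, Döring, Neuen, and Wang [2024, Section 1.3].

**Fact** *Assume ETH. There is an $\alpha>0$ such that, for every fixed graph $H$ of treewidth $t\ge2$, constraint problems on $H$ cannot be solved in time $O(D^{\alpha t/\log t})$.*

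We will apply this to the $d$-dimensional hypercube, whose treewidth is $\Theta(2^d/\sqrt d)$ (Chandran and Kavitha [2006]).

Let $H$ have at least two edges. An *$m$-labeling* of $H$ assigns pairwise incomparable sets $S_v\subseteq\{1,\dots,m\}$ to the vertices so that, for each edge $e=uv$, the set $S_e=S_u\cup S_v$ contains $S_w$ only if $w\in\{u,v\}$. The sets $S_e$ are then pairwise incomparable as well. In particular, no $S_v$ is empty and no $S_e$ equals $\{1,\dots,m\}$. An $m$-labeling is also an $m'$-labeling for every $m'\ge m$.

Our labelings use superimposed codes in the sense of Kautz and Singleton [1964].

**Lemma 1** *For $h\ge1$, one can construct in time $2^{O(h)}$ a family of $2^h$ subsets of a set of $16h$ elements, each of size $h$, none of which is contained in the union of two others.*

**Proof.** A word in $\{1,\dots,16\}^h$ agrees in at least $h/2$ positions with at most $2^h16^{h/2}=8^h$ words. A greedy choice therefore gives $2^h$ words, any two of which agree in fewer than $h/2$ positions. Represent each word by its set of pairs (position, letter). $\square$

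Let $H_d$ have the vertices $(X,i)$ with $X\subseteq\{1,\dots,d\}$ and $1\le i\le d$. It has *path edges* joining $(X,i)$ and $(X,i+1)$, and *cube edges* joining $(X,i)$ and $(X\cup\{i\},i)$ for $i\notin X$. Its maximum degree is at most 3. By imposing equality on the path edges, we can write any constraint problem on the $d$-dimensional hypercube as one on $H_d$ with the same domain.

**Lemma 2** *If $d\ge2$ and $2^h\ge2d(d+1)$, then $H_d$ has a $(d+16h)$-labeling.*

**Proof.** The *type* of $(X,i)$ records $i$, the size $|X|$, and whether $i\in X$. Assign distinct sets from Lemma 1, on $16h$ new elements, to the at most $2d(d+1)$ types. Label $(X,i)$ by the union of $X$ and the set of its type. If one label contains another, then the types agree, and hence so do the vertices.

Suppose that the label of $(X',i')$ is contained in $S_e$. By Lemma 1, this vertex has the type of an end of $e$. If $e$ is a path edge belonging to $X$, then $X'\subseteq X$ and $|X'|=|X|$, so $(X',i')$ is that end. If $e$ joins $(X,i)$ and $(X\cup\{i\},i)$, then $i'=i$ and $X'\subseteq X\cup\{i\}$. Either $|X'|=|X|+1$, which gives $X'=X\cup\{i\}$, or $|X'|=|X|$ and $i\notin X'$, which gives $X'=X$. $\square$

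### 3.2 The scheduling instance

Fix a constraint problem on a graph $H$ of maximum degree at most 3, together with an $m$-labeling. Put

$$k=m+23,\quad \omega=2D+1,\quad \delta=\omega+2D^2+1,\quad M=2^m\delta,\quad T_0=25M-1.$$

For $l=1,\dots,12$, the interval $[(2l-1)M,(2l-1)M+1]$ is called *core* $l$. The cores divide the rest of $[0,T_0]$ into 13 *stretches*, each of length at least $M$.

We now define the jobs and, for each job, some distinguished placements, which we call *items*.

*Selector items.* There are $m$ selector jobs, with $p_j=2^{j-1}\delta$ for $j=1,\dots,m$. For a set $S$ of them, let $p(S)$ be their total length. All of them together have length $M-\delta$, so they fit in any stretch. Every placement of a selector job inside a stretch is an item.

*Auxiliary items.* For each $l=1,\dots,12$, there is a unit job with two items: $q_l$ occupies core $l$, and $q'_l$ occupies period $T_0+l$. One further job, of length 12, has the single item $y$, which occupies $[T_0,T_0+12]$.

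*Long items.* All other jobs have length $2M$. An item of such a job has a *layer* $l\in\{1,\dots,12\}$, a *set* $S\subseteq\{1,\dots,m\}$, and an *offset* $o\in\{0,\dots,\delta-1\}$. It starts at time

$$2(l-1)M+p(S)+o.$$

Since $0\le p(S)+o<M$, the item lies in $[0,T_0]$ and covers core $l$ but no other core.

The long items form one *cell* for every $c\in V\cup E$, and two *guards*. A vertex cell has $D_v=D$ values. An edge cell has $D_e=|R_e|$ values, which number the pairs in $R_e$.

| group | layers | set | offsets |
|---|---|---|---|
| cell $v\in V$ | $1,\dots,6$ | $S_v$ | $2,\dots,2D$ |
| left guard | $1,\dots,6$ | $\emptyset$ | $\omega+1$ |
| cell $e\in E$ | $7,\dots,12$ | $S_e$ | $\omega+2,\dots,\omega+2D_e$ |
| right guard | $7,\dots,12$ | $\{1,\dots,m\}$ | $\omega$ |

A guard has one item in each of its layers. Put $\beta_c=0$ for a vertex cell and $\beta_c=\omega$ for an edge cell. For $i=1,\dots,D_c$, cell $c$ has an item $f_{ci}$ in its first layer and an item $g_{ci}$ in its last layer, both with offset $\beta_c+2i$. In each of its four middle layers, it has one item for every offset listed in the table. The six items of the cell with offset $\beta_c+2i$ form its *row* $i$.

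The items $f_{ci}$ and $g_{ci}$ are *control items*, and $\Gamma$ denotes the set of all control items. All other items, including the selector and auxiliary items, are *fixed*.

It remains to assign jobs to the long items. There are shared jobs $J_V$, $J_E$, and $J(v,e,i)$ for $v\in e$ and $1\le i\le D$. They are used as follows.

- In row $i$ of a vertex cell $v$, one middle item belongs to $J_V$, and one belongs to $J(v,e,i)$ for each of the at most three edges $e$ at $v$.
- In the row of an edge cell $e=uv$ that gives $u$ the value $i$ and $v$ the value $i'$, three middle items belong to $J_E$, $J(u,e,i)$, and $J(v,e,i')$.
- One item of the right guard belongs to $J_V$, and one item of the left guard belongs to $J_E$.

Every other long item has a job of its own.

A *chain* is a sequence $z_1,\dots,z_{12}$ of long items, with $z_l$ in layer $l$, that forms a partial schedule together with one item of each selector job.

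**Lemma 3** *Let $z_l$ be a long item with layer $l$, set $S_l$, and offset $o_l$, for $l=1,\dots,12$. These items form a chain if and only if their jobs are distinct, $S_1\subseteq\dots\subseteq S_{12}$, and $o_1\le\dots\le o_{12}$.*

**Proof.** Consider the partial schedule of a chain. Its idle time in $[0,T_0]$ is $T_0-24M-(M-\delta)=\delta-1$. Let $S'_l$ be the set of selector jobs before $z_l$, and let $o'_l$ be the idle time before $z_l$. Then $p(S'_l)+o'_l=p(S_l)+o_l$. Division by $\delta$ with remainder gives $o'_l=o_l$, and uniqueness of binary representations gives $S'_l=S_l$. Both sequences are therefore nondecreasing.

Conversely, suppose that the conditions hold. Place the jobs of $S_1$ before $z_1$, those of $S_l\setminus S_{l-1}$ between $z_{l-1}$ and $z_l$, and the remaining selector jobs between $z_{12}$ and $T_0$. They fit, and they lie in stretches because the long items cover the cores. $\square$

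The first six items of a chain all belong to one vertex cell or all belong to the left guard. Indeed, within these layers, the offsets prevent a cell item from following a guard item, and the sets prevent an item of any other group from following a cell item. Similarly, the last six items all belong to one edge cell or all belong to the right guard. Here the offsets exclude a step from a cell to the guard, and the sets exclude every other change of group. Finally, the two guards cannot be combined, since $\omega+1>\omega$. Every chain therefore has one of the forms

$$(v,\ \text{right guard}),\qquad(\text{left guard},\ e),\qquad(v,e)\ \text{ with }v\in e.\tag{3}$$

Call $A\subseteq\Gamma$ *admissible* if every chain contains a control item outside $A$. Put $K=\sum_{c\in V\cup E}(D_c+1)$.

**Lemma 4** *There is an admissible set with at least $K$ elements if and only if the constraint problem has a solution.*

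**Proof.** Let $A$ be admissible. For a cell $c$, put $F=\{i\mid f_{ci}\in A\}$ and $G=\{i\mid g_{ci}\in A\}$. For $i<i'$, consider $f_{ci}$, the four middle items with offset $\beta_c+2i+1$, and $g_{ci'}$. None of them uses a shared job, so they form a chain with the guard in the other six layers. Hence there are no $i\in F$ and $i'\in G$ with $i<i'$. It follows that $|F\cap G|\le1$, and so

$$|F|+|G|=|F\cup G|+|F\cap G|\le D_c+1.$$

If $|A|\ge K$, then equality holds in every cell, so $F\cap G$ consists of one value $\theta_c$. Let $v\in e$. Row $\theta_v$ of $v$ and row $\theta_e$ of $e$ satisfy the conditions of Lemma 3 on sets and offsets, and their control items lie in $A$. They do not form a chain, so they share a job. This job can only be $J(v,e,\theta_v)$. Thus the pair numbered $\theta_e$ gives $v$ the value $\theta_v$, and $(\theta_v)_{v\in V}$ is a solution.

Conversely, take a solution $(\theta_v)$, and let $\theta_e$ be the number of the pair that it gives to $e$. The set

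$$A=\{f_{ci}\mid i\ge\theta_c\}\cup\{g_{ci}\mid i\le\theta_c\},$$

where $c$ ranges over all cells, has $K$ elements. Suppose that all control items of some chain lie in $A$. Since its offsets are nondecreasing, the chain uses exactly row $\theta_c$ in each cell $c$ that it visits. In the three cases of (3), it then uses the job $J_V$, $J_E$, or $J(v,e,\theta_v)$ twice, which is impossible. $\square$

For $A\subseteq\Gamma$, let $a^A$ have coefficient 11 on $y$, coefficient 1 on the other fixed items and on $A$, and coefficient 0 on all other placements. We write $a^0$ for $a^\emptyset$.

**Lemma 5** *The inequality $a^Ax\le k$ is valid for $P$ if and only if $A$ is admissible.*

**Proof.** Consider a partial schedule of items with positive coefficients. The selector items have weight at most $m$. The long items and the items $q_l$ have weight at most 12, since each covers a core. The items after $T_0$ have weight at most 12, with equality only if they are $q'_1,\dots,q'_{12}$.

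The total exceeds $k=m+23$ only if all three bounds are attained. In that case no $q_l$ is used, so the schedule contains a chain with all its control items in $A$. Conversely, such a chain, its selector items, and $q'_1,\dots,q'_{12}$ have weight $k+1$. $\square$

### 3.3 The fractional point

Lemmas 4 and 5 concern cuts of a special form, whereas a separation algorithm may use any cut. We exclude the other cuts by choosing a point close to a suitable face of $P$.

**Lemma 6** *One can construct in time $(2^mD)^{O(1)}$ a family $\mathcal F$ of partial schedules of fixed items, each with $a^0$-weight $k$, such that the following holds.*

*(a) If a real vector $a$ satisfies $a(Z)=b$ for all $Z\in\mathcal F$, then $a=(b/k)a^0$ on the fixed items.*

*(b) For each control item $z$, there is a partial schedule $Z(z)$ consisting of $z$ and fixed items of $a^0$-weight $k-1$.*

**Proof.** We list the members of $\mathcal F$ in three groups and derive the equations for (a) along the way.

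First, let $z$ be an item of selector job $j$, and let $z'$ be the item of that job that starts at time 0. Pack the other selector jobs into a stretch that contains neither item, and add $y,q_1,\dots,q_{12}$. Put into $\mathcal F$ the two schedules obtained by adding $z$ or $z'$. They have $a^0$-weight $m+11+12=k$, and they show that all items of job $j$ have a common coefficient $\sigma_j$. With $\gamma_l=a_{q_l}$, they also give

$$a_y+\sum_j\sigma_j+\sum_l\gamma_l=b.\tag{4}$$

Second, let $z$ be a long item in layer $l$. Let $Z(z)$ consist of $z$, $y$, the items $q_{l'}$ with $l'\ne l$, and all selector jobs packed into a stretch that $z$ does not meet. This proves (b). If $z$ is fixed, put $Z(z)$ into $\mathcal F$. Comparison with (4) then gives $a_z=\gamma_l$.

Third, the twelve guard items form a partial schedule. Between layers 6 and 7 it has a gap of length $M-\delta-1$, which lies in a stretch and can hold any $m-1$ selector jobs. Put the following schedules into $\mathcal F$. Each has $m+23$ items of $a^0$-weight 1.

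1. For each $j$: all guard items, all items $q'_l$, and all selector jobs other than $j$, placed in the gap.
2. For each $l$: all guard items except the one in layer $l$, the items $q'_1,\dots,q'_{12}$, selector jobs $2,\dots,m$ in the gap, and selector job 1 immediately after core $l$. As $\delta<M$, job 1 lies within the interval of the omitted guard item.
3. For each $l$: the preceding schedule with $q'_l$ replaced by $q_l$.

The last two kinds give $a_{q'_l}=\gamma_l$. Put $W=\sum_j\sigma_j+2\sum_l\gamma_l$. The first two kinds now give $W-\sigma_j=b$ and $W-\gamma_l=b$. Hence all $\sigma_j$ and $\gamma_l$ have a common value $\gamma$, and $b=(m+24)\gamma-\gamma=k\gamma$. Finally, (4) gives $a_y=11\gamma$.

Since $|V|\le2^m$, the number of items is $(2^mD)^{O(1)}$, and the bound on the time follows. $\square$

Define

$$\varepsilon=\frac1{2k|\Gamma||\mathcal F|},\qquad \hat x=\frac1{|\mathcal F|}\sum_{Z\in\mathcal F}\chi^Z+\varepsilon\left(\chi^\Gamma-(K-1)\chi^{\{q_1\}}\right).$$

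This point is nonnegative, because $K\le|\Gamma|$ and $q_1$ occurs in a member of $\mathcal F$. For every $A\subseteq\Gamma$,

$$a^A\hat x=k+\varepsilon(|A|-K+1).\tag{5}$$

**Lemma 7** *If $\hat x$ violates a cut $ax\le b$ with $b<2k$, then $b=k$ and the constraint problem has a solution.*

**Proof.** We may assume that $a\ge0$ and that $a$ vanishes outside the items. If $a(Z)<b$ for some $Z\in\mathcal F$, then $a(Z)\le b-1$ by integrality, and

$$a\hat x\le b-\frac1{|\mathcal F|}+\varepsilon b|\Gamma|<b.$$

So all members of $\mathcal F$ have weight $b$. By Lemma 6(a), we have $a=(b/k)a^0$ on the fixed items. By Lemma 6(b), we have $a_z\le b/k$ on the control items.

Now $b/k=a_{q_1}$ is an integer less than 2. It is not 0, since then $a=0$ and the cut is not violated. Hence $b=k$ and $a=a^A$ for some $A\subseteq\Gamma$. This set is admissible by Lemma 5, and $|A|\ge K$ by (5). Lemma 4 gives a solution. $\square$

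In particular, $\hat x$ satisfies the cuts $\sum_tx_{jt}\le1$. To obtain the equations (1), set $T=T_0+12+\sum_jp_j$, where the sum is over all jobs. Give every job $j$ a *parking placement* $z_j^*$ after time $T_0+12$, so that no two of these overlap. Define

$$\tilde x=\hat x+\sum_j\Big(1-\sum_t\hat x_{jt}\Big)\chi^{\{z_j^*\}}.$$

**Lemma 8** *The point $\tilde x$ is a $k$-critical input of SEP($k$) and can be constructed in time $(2^mD)^{O(1)}$. The answer for this input is yes if and only if the constraint problem has a solution.*

**Proof.** The numbers $n$, $T$, and $1/\varepsilon$ are $(2^mD)^{O(1)}$, and all components of $\tilde x$ are multiples of $\varepsilon$. This gives the time bound. By construction, $\tilde x$ is nonnegative and satisfies (1).

Suppose that $\tilde x$ violates a cut $ax\le b$ with $a\ge0$ and $b<2k$. Let $\pi_j$ be the coefficient of $z^*_j$. Put $a'_z=a_z-\pi_j$ for each item $z$ of job $j$, put $a'_z=0$ for all other placements, and let $b'=b-\sum_j\pi_j$. Any partial schedule $Z$ of items can be completed by parking the missing jobs, and the completed schedule has $a$-weight $a'(Z)+\sum_j\pi_j$. Hence $a'x\le b'$ is a cut. Moreover,

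$$a'\hat x-b'=a\tilde x-b>0.$$

By Lemma 7, we have $b\ge b'=k$, and the constraint problem has a solution. Thus $\tilde x$ satisfies all cuts with right-hand side less than $k$, including (2). If there is no solution, it satisfies all cuts with right-hand side less than $2k$.

Now suppose that there is a solution. By Lemmas 4 and 5 and by (5), some cut $a^Ax\le k$ is violated by $\tilde x$. We turn it into a facet inducing cut. Let $U$ consist of $A$ and the fixed items. The members of $\mathcal F$ and the schedules $Z(z)$ with $z\in A$ lie in $U$ and have weight $k$. By Lemma 6, the only vector in $\mathbb R^U$ that gives all of them weight $k$ is $a^A$. Hence $|U|$ of their incidence vectors are linearly independent.

We add the other placements to $U$ one at a time by sequential lifting (Padberg [1973]). A new placement $z$ receives the coefficient

$$k-\max\{a(Z)\mid Z\subseteq U,\ Z\cup\{z\}\text{ is a partial schedule}\},$$

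where $a$ is the current coefficient vector. This is a nonnegative integer, and validity is preserved. Each step provides a schedule of weight $k$ that contains $z$, and its incidence vector is independent of the earlier ones. We end with a facet inducing cut with right-hand side $k$. No coefficient has decreased, so $\tilde x$ violates it. $\square$

### 3.4 Lower bounds on the running time

**Proof of Theorem 1.** For large $k$, put

$$m=k-23,\qquad h=\lceil\log_2(2m(m+1))\rceil,\qquad d=m-16h.$$

Then $2^d=\Omega(2^k/k^{32})$, and $H_d$ has an $m$-labeling by Lemma 2. The treewidth $t$ of the $d$-dimensional hypercube satisfies

$$t/\log t=\Omega(2^d/d^{3/2})=\Omega(2^k/k^{33.5}).$$

For fixed $k$, Lemma 8 transforms any constraint problem on this hypercube into an equivalent $k$-critical input in time $O(D^{c_0})$, where $c_0$ is an absolute constant. An algorithm as in the theorem would solve the constraint problem in time $O(D^{c_02^k/k^{34}})$. For sufficiently large $k$, this exponent is smaller than $\alpha t/\log t$, contrary to the Fact of Section 3.1. $\square$

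**Proof of Corollary 1.** SEP($k$) asks whether $\tilde x$ lies outside the feasible region of the linear program. This region is defined by constraints with integral coefficients of absolute value at most $k$. By Grötschel, Lovász, and Schrijver [1988, Theorem 6.4.9], membership in such a polytope can be decided in oracle-polynomial time from an optimization oracle. The degree of that polynomial is an absolute constant. Optimization in time $O(N^e)$ with $e\ge1$ therefore solves SEP($k$) in time $O(N^{c_1e})$ for an absolute constant $c_1$. Apply Theorem 1 with $k\ge c_1$. $\square$

**Proof of Theorem 2.** Deciding whether a graph with $D$ vertices has a clique of size $\kappa$, where $3\le\kappa\le D$, is NP-hard, and it is W[1]-hard with parameter $\kappa$. It is a constraint problem on the complete graph with $\kappa$ vertices. Replace each of these vertices by a path of $\kappa-1$ copies, one for each incident edge, and impose equality along the path. The resulting graph has maximum degree at most 3.

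Assigning distinct sets from Lemma 1 to its vertices gives an $m$-labeling with $m=O(\log\kappa)$. The reduction of Lemma 8 now takes polynomial time and has $k=O(\log\kappa)$. Since $N\ge T\ge2^m$, we also have $k=O(\log N)$. $\square$

### 3.5 A separation algorithm for fixed right-hand side

We use representative families in the manner of Monien [1985], together with the following theorem of Frankl [1982]. Suppose that sets $A_i$ and $B_i$ satisfy $|A_i|\le r$, $|B_i|\le s$, and $A_i\cap B_i=\emptyset$, and that $A_i\cap B_j\ne\emptyset$ for $i<j$. Then there are at most $\binom{r+s}{r}$ pairs $(A_i,B_i)$.

**Proof of Theorem 3.** Cuts with right-hand side 0 are never violated. Let $ax\le b$ be a facet inducing cut with $1\le b\le k$. Every placement $z$ lies in a partial schedule of weight $b$, since otherwise the facet would be contained in the hyperplane $x_z=0$. Hence $a_z\ge0$ and

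$$a_z=b-\max\{a(Z)\mid z\notin Z,\ Z\cup\{z\}\text{ is a partial schedule}\}.\tag{6}$$

For $w=1,\dots,b$, consider the partial schedules of weight $w$ that use only positive coefficients. Each has at most $w$ jobs. Scan them in order of nondecreasing completion time. Keep a schedule if some set of at most $b+1-w$ jobs avoids its jobs but contains a job of every schedule kept earlier in this scan. By Frankl's theorem, at most $\binom{b+1}{w}$ schedules are kept. If a scanned schedule avoids a set of at most $b+1-w$ jobs, then so does a kept schedule of the same weight that ends no later.

Repeat this in order of nonincreasing start time. Let $U$ be the set of placements in all kept schedules. Then

$$|U|\le2\sum_w w\binom{b+1}{w}\le(k+1)2^{k+1}.$$

Take a maximizer in (6) that uses only positive coefficients, and split it into the parts before and after $z$. If the first part has weight $w\ge1$, then $z$ and the second part together have at most $b+1-w$ jobs. So the first part can be replaced by a kept schedule of the same weight. After that, the second part can be replaced in the same way. The maximum in (6) is thus attained inside $U$, and the cut is determined by $b$, $U$, and the coefficients on $U$.

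The algorithm enumerates the $N^{O(k2^k)}$ choices for these data and reconstructs each candidate from (6), with $Z$ restricted to $U$. It discards the candidates that have a negative coefficient. A remaining candidate is valid if and only if it holds for all partial schedules with at most $b+1$ placements. For a valid candidate, the tight schedules of at most that size span the same linear space as all tight schedules, so a rank computation decides whether it induces a facet. Finally, the algorithm tests the facet inducing candidates against $\tilde x$. $\square$

## 4 Quality of the lower bounds for $1|r_j|\sum w_jC_j$

We now prove Theorem 4. Fix $k\ge2$ and a horizon $T\ge7k+1$, and consider the following $2k+2$ jobs.

| job | processing time | release date | weight |
|---|---|---|---|
| $A$ | $3k$ | $0$ | $2k$ |
| $B$ | $1$ | $4k$ | $k$ |
| $2k$ small jobs | $1$ | $k$ | $2$ |

Let $I_1$ be the set of the $2k$ periods in $[k,3k]$, and let $I_2$ be the set of the $k$ periods in $[3k,4k]$. Define a point $\tilde x$ as follows.

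- Job $A$ starts at time 0 and at time $4k+1$, each with value $1/2$.
- Job $B$ starts at time $4k$ with value 1.
- Each small job has value $1/(4k)$ in every period of $I_1$ and value $1/(2k)$ in every period of $I_2$.

This point respects the release dates and satisfies (1) and (2). Its cost is

$$(10k^2+k)+(4k^2+k)+(11k^2+2k)=25k^2+4k.\tag{7}$$

The point completes all small jobs by time $4k$, which no schedule that starts $A$ at time 0 can do. However, any $k$ of them do fit, and the next lemma shows that cuts with right-hand side at most $k$ do not detect the difference.

**Lemma 9** *The point $\tilde x$ satisfies all cuts with right-hand side at most $k$.*

**Proof.** Let $ax\le b$ be a cut with $a\ge0$ and $b\le k$. With weights $a_{jt}$, let $\nu$ be the maximum weight of a matching between the small jobs and $I_2$. Define $\nu'$ in the same way for $I_1\cup I_2$. Let $\alpha$ and $\alpha'$ be the coefficients of the early and the late placement of $A$, and let $\beta$ be the coefficient of the placement of $B$. Validity gives

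$$\alpha+\beta+\nu\le b,\qquad\alpha'+\beta+\nu'\le b.$$

It therefore suffices to show that the small jobs contribute at most $(\nu+\nu')/2$ to $a\tilde x$.

By Egerváry's theorem (see Schrijver [2003, Chapter 17]), there are nonnegative integers $u_j$ and $v_t$ with total $\nu$ such that $a_{jt}\le u_j+v_t$ for all small jobs $j$ and all $t\in I_2$. Likewise, there are nonnegative integers $u'_j$ and $v'_t$ with total $\nu'$ such that $a_{jt}\le u'_j+v'_t$ for all $t\in I_1\cup I_2$. Put $u=\sum_ju_j$ and $u'=\sum_ju'_j$.

Since $u'\le\nu'\le k$, we can choose a set $J$ of exactly $k$ small jobs with $u'_j=0$. For $t\in I_2$, we apply the second bound to the jobs in $J$ and the first bound to the other $k$ small jobs. For $t\in I_1$, we apply the second bound to all small jobs. Summing over the small jobs gives

$$\sum_ja_{jt}\le u+kv_t+kv'_t\quad(t\in I_2),\qquad\sum_ja_{jt}\le u'+2kv'_t\quad(t\in I_1).$$

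Their contribution to $a\tilde x$ is hence at most

$$\frac1{2k}\sum_{t\in I_2}(u+kv_t+kv'_t)+\frac1{4k}\sum_{t\in I_1}(u'+2kv'_t)=\frac{\nu+\nu'}2.\qquad\square$$

**Lemma 10** *Every feasible schedule costs at least $26k^2+3k$.*

**Proof.** Job $A$ ends no earlier than $3k$, job $B$ no earlier than $4k+1$, and the $i$th small job no earlier than $k+i$. These bounds account for a cost of $18k^2+3k$. We show that the excess is at least $8k^2$. Let $s$ be the start time of $A$, so that $A$ has excess $2ks$.

If $s\le k$, then all small jobs follow $A$. Each is delayed by at least $2k$, which gives an excess of at least $8k^2$. If $s\ge4k$, then the excess of $A$ suffices.

Let $k<s<4k$. Then $B$ follows $A$, and these two jobs have excess at least $2ks+k(s-k)=3ks-k^2$. This suffices if $s\ge3k$. If $s<3k$, then at least $3k-s$ small jobs follow $A$. Each of them is delayed by at least $3k$, because $A$ is processed entirely after time $k$. The total excess is at least

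$$3ks-k^2+6k(3k-s)=17k^2-3ks\ge8k^2.\qquad\square$$

**Proof of Theorem 4.** By (7) and Lemmas 9 and 10,

$$1-\frac{Z_k}{Z_{IP}}\ \ge\ 1-\frac{25k+4}{26k+3}=\frac{k-1}{26k+3}.\qquad\square$$

For $k=14$ the instance has 30 jobs, as many as the largest random instances of Van den Akker, Hurkens, and Savelsbergh [1995]. All cuts with right-hand side at most 14 together leave a gap of more than 3.5 percent on it.

## 5 Conclusions

Exact separation remains polynomial for each fixed right-hand side, but under ETH its degree grows like $2^k$, up to factors polynomial in $k$. Moreover, no fixed right-hand side, nor even one of nearly $n/2$, brings the worst-case gap for $1|r_j|\sum w_jC_j$ close to zero.

These results have limits. Theorem 1 is asymptotic and says nothing about the best degree for $k=2$ or $k=3$. The points in its proof are feasible for the relaxation, but we do not claim that they are vertices, or that they arise from a weighted completion time objective. The theorem also does not exclude fast algorithms that may return inequalities with right-hand side $2k$ or more. It would be interesting to know whether $2k$ can be replaced by an arbitrary function of $k$. Finally, Theorem 4 concerns the bound before branching, and we do not know the best constant in place of $1/26$.
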